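# A two-thirds power law for Dantzig–Wolfe decomposition of variational inequality problems with DC network constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many proposals Dantzig–Wolfe (DW) decomposition needs for a monotone variational inequality (VI) whose complicating constraints are the line limits of a lossless DC network over $H$ hours. Bounds on the net withdrawals at the buses and an operating point with zero flows are assumed known. Let $\rho\ge1$ be the sum of these bounds divided by the smallest line limit. An algorithm with a linear master problem and central prices finds a feasible point with relative dual gap at most $\varepsilon\le1$ from at most $40(\rho H/\varepsilon)^{2/3}$ proposals, whatever the size, topology and reactances of the network. For $\rho\ge4$, $\varepsilon\le1/2$ and $H\le(\rho/\varepsilon)^2$, this is optimal up to a constant factor among methods that return a convex combination of proposals, when the subproblem may return extreme points. The bounds count proposals, not the work of computing prices.

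*Keywords:* Dantzig–Wolfe decomposition; Variational inequalities; DC network constraints; Central prices; Iteration complexity

## 1. Introduction

Decomposition lets separate teams maintain the parts of a large equilibrium model. In an electricity market, one team may hold the model of firms and consumers while the independent system operator (ISO) holds the network. In Dantzig–Wolfe (DW) decomposition, the ISO announces congestion prices, the market model answers with a proposal, and the ISO combines the proposals into a schedule that respects the line limits. Each proposal costs one run of the market model and adds one column to the master problem.

Fuller and Chung [8] extended DW decomposition to variational inequality (VI) problems. Approximate subproblems were studied by Chung and Fuller [5] and Luna et al. [15], and quasi-variational inequalities by Jardim et al. [11]. Çelebi and Fuller [4] approximate the master problem and apply their method to a time-of-use (TOU) pricing model with 66 buses and 24 hours. They attribute the failure of the standard algorithm on this model to its 1584 complicating constraints. After they move the ISO into the master problem, one iteration suffices without line limits, but 125 to 317 are needed with them. Their approximations make the iterations cheaper without much changing their number, and they suggest central prices as a topic for further work.

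These observations raise a question: how many proposals does the ISO need, and how does the number depend on the network? We show that, for monotone VIs, it can be bounded using a single feature of the network, the ratio $\rho$ of total bus capacity to the smallest line limit. Under the assumptions of Section 3.1, $40(\rho H/\varepsilon)^{2/3}$ proposals suffice for relative accuracy $\varepsilon$ over $H$ hours. For $\rho\ge4$, $\varepsilon\le1/2$ and $H\le(\rho/\varepsilon)^2$, this order is necessary in the worst case, already on a path. If bus capacities are comparable to the smallest line limit, then $\rho$ is of the order of the number of buses $N$. A fixed accuracy then takes $O((NH)^{2/3})$ proposals, which is sublinear in the number of complicating constraints.

Three kinds of general bounds are available for comparison. Cutting plane methods with accuracy certificates [6,18] depend only logarithmically on $\varepsilon$, but their bounds are at least linear in the dimension $NH$. Multiplicative weights methods [19] give order $(\rho/\varepsilon)^2$ times the logarithm of the number of constraints, and Klein and Young [12] show that $\varepsilon^{-2}$ is unavoidable for general constraints. Recently, Bullins et al. [3], Martínez-Rubio and Guzmán [16] and Loginov et al. [13] obtained order $\varepsilon^{-1}$, up to logarithms, for Euclidean-Lipschitz convex optimization over an $\ell_1$ ball; the last paper also treats monotone VIs. Our exponent is smaller and our bound has no logarithms. The gain comes from Kirchhoff's laws: if the distribution factors are replaced by an arbitrary matrix with bounded entries, the exponent is at least one (Remark 3).

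The main step is a comparison of meshed and radial networks. We measure the set of possible congestion prices by its Wills functional. When one reactance varies, the vectors that generate this set all move in parallel, so a convexity theorem of Rogers and Shephard [20] reduces the estimate to trees. For trees it follows from the computation of Gao and Vitale [9] for the Brownian motion body.

Several algorithmic ingredients are borrowed. The master problem is an accuracy certificate in the sense of [18]. Weighted centroids of enlarged convex sets appear in Bubeck et al. [2], and the treatment of centroids outside the price set follows Cutkosky and Orabona [7]. Mourtada [17] uses the Wills functional as a complexity measure in sequential prediction.

Section 2 gives the background, and Section 3 presents the algorithm and its analysis. Section 4 gives lower bounds on two families of models. The published theorems that we use are stated in Appendix A, and Appendix B relates the TOU model to our setting.

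## 2. Background

Vectors are columns, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a compact convex set $K$ and a continuous monotone mapping $G$, the problem is

$$VI(G,K):\quad\text{find }x^*\in K\text{ such that }G(x^*)^T(x-x^*)\ge0\quad\forall x\in K.$$

The accuracy of $\hat x\in K$ is measured by the dual gap

$$\operatorname{gap}(\hat x)=\max_{x\in K}G(x)^T(\hat x-x). \tag{1}$$

It is nonnegative and vanishes exactly at solutions. For constant $G$ it is the error in the objective value. If $G$ is strongly monotone in a subvector $d$ with modulus $\alpha$, then taking $x=(\hat x+x^*)/2$ in (1) gives $\|\hat d-d^*\|^2\le4\operatorname{gap}(\hat x)/\alpha$.

A DC network is a connected graph with a hub, $N\ge1$ other buses, and $L$ oriented lines with reactances $r_l>0$. Let $E$ be its incidence matrix without the hub row, and let $y\in R^N$ be the net withdrawals, which are balanced at the hub. Kirchhoff's laws are the optimality conditions of

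$$\min_f\ \sum_l r_lf_l^2\quad\text{subject to}\quad Ef=y. \tag{2}$$

The solution is $f=\Pi y$, where $\Pi$ is the matrix of power transfer distribution factors (PTDFs).

For a nonempty compact convex set $P\subset R^n$, we use the Wills functional in the normalization

$$W(P)=(2\pi)^{-n/2}\int_{R^n}\exp\big(-\tfrac12\operatorname{dist}(\zeta,P)^2\big)\,d\zeta .$$

With $\mathbb B$ the unit ball, integration over level sets gives

$$W(P)=(2\pi)^{-n/2}\int_0^\infty\operatorname{vol}(P+s\mathbb B)\,s\exp(-s^2/2)\,ds. \tag{3}$$

By its definition, $W$ is monotone under inclusion, $W(P\times P')=W(P)W(P')$, and $W([0,s])=1+s/\sqrt{2\pi}$.

An orthogonal projection $P_1$ of $P$ onto a subspace satisfies $W(P_1)\le W(P)$. To see this, fix $\zeta_1$ in the subspace and choose $(p_1,p_2)\in P$ with $p_1$ nearest to $\zeta_1$. Then $\operatorname{dist}((\zeta_1,\zeta_2),P)^2\le\operatorname{dist}(\zeta_1,P_1)^2+\|\zeta_2-p_2\|^2$, and we integrate first over $\zeta_2$.

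## 3. Decomposition algorithm with central prices

### 3.1. Line limits as complicating constraints

We divide the model as in the modified DW algorithm of [4]. The subproblem has feasible set $\overline K$, and each $x\in\overline K$ determines withdrawals $y_t(x)\in R^N$ in hours $t=1,\dots,H$. The complicating constraints are

$$-T_{l-}\le(\Pi y_t(x))_l\le T_{l+}\quad\forall\,l,t,$$

with positive limits, the smallest of which is $T_{\min}$. Dividing each inequality by its limit, we write them as

$$h(x)=e-Ay(x)\ge0,\qquad K=\{x\in\overline K\mid h(x)\ge0\},$$

where $y(x)\in R^{NH}$ collects all hours. Given multipliers $\omega^{k-1}\ge0$, that is, wheeling fees $A^T\omega^{k-1}$, the subproblem returns any solution of

$$\text{Sub-}VI^k:\quad\text{find }x_S^k\in\overline K\text{ such that }\big(G(x_S^k)-\nabla h^T\omega^{k-1}\big)^T(x-x_S^k)\ge0\quad\forall x\in\overline K. \tag{4}$$

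#### 3.1.1. Assumptions

1. $\overline K$ is compact and convex, $G$ is continuous and monotone on $\overline K$, and $y$ is affine.
2. Bus capacities $\kappa_n$ are known such that $|y_{nt}(x)|\le\kappa_n$ for all $n$, $t$ and $x\in\overline K$.
3. An idle point $x^0\in\overline K$ with $y(x^0)=0$ is known, together with a number $M>0$ such that $\operatorname{gap}(x^0)\le M$.

Assumption 1 ensures that (4) has a solution. We put

$$\rho=\frac{1}{T_{\min}}\sum_{n=1}^N\kappa_n$$

and suppose $\rho\ge1$, enlarging a capacity if necessary. For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a point of $K$ whose gap is at most $\varepsilon M$. In particular, it satisfies every line limit exactly.

### 3.2. A linear master problem

Each proposal is given the cost $\pi_i=(\omega^{i-1})^Th(x_S^i)$, the value of its slack at the prices that produced it. The master problem has one artificial variable $a$ and does not involve $G$:

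$$\text{Master-}LP^k:\quad\phi^k=\min\Big\{\sum_{i=1}^k\pi_i\lambda_i+Ma\ \Big|\ \sum_{i=1}^k\lambda_ih(x_S^i)+ae\ge0,\ e^T\lambda=1,\ \lambda\ge0,\ a\ge0\Big\}.$$

With $\Omega=\{\omega\ge0\mid e^T\omega\le M\}$, linear programming duality gives

$$\phi^k=\max_{\omega\in\Omega}\ \min_{1\le i\le k}\ (\omega^{i-1}-\omega)^Th(x_S^i). \tag{5}$$

From an optimal $(\lambda,a)$ we form $x_M^k=\big(\sum_i\lambda_ix_S^i+ax^0\big)/(1+a)$.

**Theorem 1.** Under Assumptions 1 and 3, $x_M^k\in K$ and $\operatorname{gap}(x_M^k)\le\phi^k$.

**Proof.** The point $x_M^k$ is a convex combination of points of $\overline K$. Since $h$ is affine and $h(x^0)=e$, the master constraints give $h(x_M^k)\ge0$. For any $x\in K$, monotonicity and (4) give

$$G(x)^T(x_S^i-x)\le G(x_S^i)^T(x_S^i-x)\le(\omega^{i-1})^T\big(h(x_S^i)-h(x)\big)\le\pi_i .$$

Also $G(x)^T(x^0-x)\le M$. Summing with weights $\lambda_i$ and $a$ yields $(1+a)\operatorname{gap}(x_M^k)\le\phi^k$, and the gap is nonnegative. □

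### 3.3. Central prices

The prices are chosen in coordinates that weight each bus by its capacity. Let $\mu_{nt}=\kappa_n/(\rho HT_{\min})$, so that these weights sum to one. For each row $j$ of $A$ and each $x\in\overline K$, define vectors in $R^{NH}$ by

$$(b_j)_{nt}=T_{\min}A_{j,nt}\sqrt{\mu_{nt}},\qquad u_{nt}(x)=\sqrt{\mu_{nt}}\;y_{nt}(x)/\kappa_n,$$

with $u_{nt}=0$ if $\kappa_n=0$. Then $\|u(x)\|\le1$ and $h_j(x)=1-\rho H\,b_j^Tu(x)$. In $R^{1+NH}$, put

$$\Psi\omega=\frac{6}{\varepsilon M}\Big(e^T\omega,\ \rho H\sum_j\omega_jb_j\Big),\qquad v(x)=\frac{1}{\sqrt2}\big(1,\,-u(x)\big).$$

It follows that

$$\|v(x)\|\le1,\qquad v(x)^T\Psi\omega=\frac{3\sqrt2}{\varepsilon M}\,\omega^Th(x). \tag{6}$$

The *price set* is the polytope $P=\Psi\Omega$. We use the log-concave weight

$$F(\zeta)=(2\pi)^{-(1+NH)/2}\exp\big(-\tfrac12\operatorname{dist}(\zeta,P)^2\big),$$

whose integral is $W(P)$.

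#### 3.3.1. Central price DW algorithm

**Step 0:** Set $k=0$ and $C^0=R^{1+NH}$.

**Step 1:** Let $\zeta^k$ be the centroid of $F$ restricted to $C^k$. Choose $\omega^k\in\Omega$ to minimize $\|\zeta^k-\Psi\omega\|$. Let $n^k$ be the unit vector along $\zeta^k-\Psi\omega^k$, or zero if this difference is zero.

**Step 2:** Solve Sub-$VI^{k+1}$ with $\omega^k$. Set $g^k=v(x_S^{k+1})+n^k$ and

$$C^{k+1}=\{\zeta\in C^k\mid (g^k)^T(\zeta-\zeta^k)\le0\}.$$

**Step 3:** Increment $k\leftarrow k+1$ and solve Master-$LP^k$. If $\phi^k\le\varepsilon M$, then STOP and return $x_M^k$; else go to Step 1.

### 3.4. The number of iterations

The next theorem is the only place where the structure of the network is used.

**Theorem 2.** Let $\Pi$ be the PTDF matrix of any DC network, and let $\mu_n\ge0$ be weights on its non-hub buses that sum to one. Define

$$Z(\Pi)=\operatorname{conv}\big\{\pm(\Pi_{ln}\sqrt{\mu_n})_{n=1}^N\ \big|\ l=1,\dots,L\big\}.$$

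Then $W(\theta Z(\Pi))\le\exp(4\theta^{2/3})$ for every $\theta>0$.

**Proof.** We prove the statement for a larger class of networks, in which reactances may be zero provided that the lines of zero reactance contain no cycle. The objective of (2) is then still positive definite on circulations, so the solution is unique and linear in $y$.

*(a) Trees.* Number the buses in depth-first order from the hub. The flow on a line is, up to sign, the total withdrawal in the subtree beyond it. Thus each row of $\Pi$ is, up to sign, the indicator of a set of consecutive buses. Let $S$ be the convex hull of the vectors

$$(\sqrt{\mu_1},\dots,\sqrt{\mu_n},0,\dots,0),\qquad n=0,\dots,N.$$

Each generator of $Z(\Pi)$ is a difference of two of these, so $Z(\Pi)\subseteq S-S$. The set $S-S$ is isometric to the orthogonal projection of $\sqrt2\,(S\times S)$ onto the subspace of pairs $(\xi,-\xi)$. Therefore

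$$W(\theta Z(\Pi))\le W(\sqrt2\,\theta S)^2 .$$

The generators of $S$ have the same inner products as the indicators of the intervals $[0,\mu_1+\dots+\mu_n]$ in $L^2[0,1]$. Theorems A1 and A2 now give

$$W(\sqrt2\,\theta S)\le\sum_{j\ge0}\frac{\theta^j}{j!\,\Gamma(j/2+1)} .$$

Put $s=\theta^{2/3}$, so that $\theta^j=s^js^{j/2}$. We have

$$\Gamma(j/2+1)\ge\int_s^\infty t^{j/2}\exp(-t)\,dt\ge s^{j/2}\exp(-s).$$

The series is thus at most $\exp(s)\sum_js^j/j!=\exp(2s)$, which proves the claim for trees.

*(b) General networks.* We use induction on the number of lines with positive reactance. A network with no such line is a tree. If the network is not a tree, choose a line $\ell$ that lies on a cycle and has $r_\ell>0$.

Removing $\ell$ leaves a connected network. Let $\Pi^0$ be its PTDF matrix, with a zero row for $\ell$; this row does not change $Z(\Pi^0)$. Let $w=1_\ell-\Pi^0E_\ell$, where $1_\ell$ is the unit vector of line $\ell$ and $E_\ell$ is its column in $E$. Then $Ew=0$ and $w_\ell=1$.

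If the flow on $\ell$ is fixed at $\varphi$, the other lines must serve the withdrawals $y-\varphi E_\ell$. The best such flow in (2) is therefore $\Pi^0y+\varphi w$. Define $\sigma\ge0$ and $q\in R^N$, neither of which depends on $r_\ell$, by

$$\sigma=\sum_{l\ne\ell}r_lw_l^2,\qquad q^Ty=-\sum_{l\ne\ell}r_lw_l(\Pi^0y)_l .$$

The objective of (2) at $\Pi^0y+\varphi w$ is $(\sigma+r_\ell)\varphi^2-2\varphi\,q^Ty$ plus a constant. Minimizing over $\varphi$ gives

$$\Pi=\Pi^0+\frac{wq^T}{\sigma+r_\ell}. \tag{7}$$

If $\sigma=0$, then $q=0$ and $\Pi=\Pi^0$, and the induction hypothesis applies.

Suppose that $\sigma>0$. The case $y=0$, $\varphi=1$ shows that $\sigma$ is the least value of $\sum_{l\ne\ell}r_lf_l^2$ over circulations with $f_\ell=1$. Hence every cycle through $\ell$ contains another line of positive reactance. Setting $r_\ell=0$ therefore gives a network in our class, and (7) holds for it as well.

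Consider the matrices

$$\Pi^\tau=\Pi^0+\tau\,wq^T/\sigma,\qquad0\le\tau\le1.$$

The value $\tau=0$ corresponds to removing $\ell$, the value $\tau=1$ to setting $r_\ell=0$, and $\tau=\sigma/(\sigma+r_\ell)$ to the given network. As $\tau$ varies, each generator of $Z(\Pi^\tau)$ moves at a constant speed $\pm w_l$ along the same vector $(q_n\sqrt{\mu_n}/\sigma)_n$.

For each $s\ge0$, the set $\theta Z(\Pi^\tau)+s\mathbb B$ is the convex hull of balls centered at the scaled generators. The points of these balls also move at constant speeds along that vector. By Theorem A3 the volume of this set is convex in $\tau$, and by (3) so is $W(\theta Z(\Pi^\tau))$. Consequently

$$W(\theta Z(\Pi))\le\max\big\{W(\theta Z(\Pi^0)),\ W(\theta Z(\Pi^1))\big\}.$$

Both networks on the right have fewer lines of positive reactance, which completes the induction. □

**Theorem 3.** Under Assumptions 1–3, with $\rho\ge1$ and $0<\varepsilon\le1$, the central price DW algorithm returns an $\varepsilon$-solution after at most $40(\rho H/\varepsilon)^{2/3}$ proposals.

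**Proof.** By Theorem 1, the returned point is an $\varepsilon$-solution. Write $Q=(\rho H/\varepsilon)^{2/3}\ge1$.

We first bound $W(P)$. Join $H$ copies of the network at their hubs. The result is a DC network whose PTDF matrix is block diagonal, with one block $\Pi$ for each hour. Let $Z$ be the set of Theorem 2 for this network and the weights $\mu_{nt}$. Each $b_j$ is a generator of $Z$ multiplied by a factor $T_{\min}/T_{l\pm}\in(0,1]$, so $b_j\in Z$. Hence

$$P\subseteq[0,6/\varepsilon]\times(6\rho H/\varepsilon)Z .$$

Theorem 2 and the inequality $\ln(1+s)\le s^{2/3}$ give

$$\ln W(P)\le\Big(\frac{6}{\sqrt{2\pi}\,\varepsilon}\Big)^{2/3}+4\Big(\frac{6\rho H}{\varepsilon}\Big)^{2/3}\le15Q. \tag{8}$$

Suppose that the algorithm has not stopped after $k$ proposals. By (5), there is $\bar\omega\in\Omega$ such that $(\omega^i-\bar\omega)^Th(x_S^{i+1})>\varepsilon M$ for $i=0,\dots,k-1$. Put $\bar\zeta=\Psi\bar\omega$ and $v^i=v(x_S^{i+1})$. Then

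$$(g^i)^T(\zeta^i-\bar\zeta)=(v^i)^T(\Psi\omega^i-\bar\zeta)+(v^i+n^i)^T(\zeta^i-\Psi\omega^i)+(n^i)^T(\Psi\omega^i-\bar\zeta).$$

By (6), the first term exceeds $3\sqrt2>4$. The second is nonnegative because $\|v^i\|\le1$. The third is nonnegative because $\Psi\omega^i$ is the projection of $\zeta^i$ onto $P$, and $\bar\zeta\in P$. Thus every $g^i$ is nonzero, and

$$C^k\supseteq\big\{\bar\zeta+\xi\ \big|\ |(g^i)^T\xi|\le4,\ i=0,\dots,k-1\big\}.$$

Since $\bar\zeta\in P$, the value $F(\bar\zeta+\xi)$ is at least the standard normal density at $\xi$. Since $\|g^i\|\le2$, each of the $k$ slabs has normal probability greater than $0.954$. Theorem A5 therefore gives

$$\int_{C^k}F\ge0.954^k .$$

On the other hand, each cut passes through the centroid of a log-concave function, so Theorem A4 gives

$$\int_{C^k}F\le0.633^k\,W(P).$$

As $\ln(0.954/0.633)>0.4$, these two inequalities and (8) imply $k\le37.5Q$. The algorithm therefore stops after at most $37.5Q+1\le40Q$ proposals. □

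**Remark 1.** Exact centroids are not required. If every halfspace bounded by a hyperplane through $\zeta^k$ retains at most $3/4$ of the weight of $C^k$, the same proof gives the constant 64 in place of 40. Such points can be found with high probability by averaging samples from the log-concave weight [1,14]. Evaluating $F$ is a convex quadratic program in the ISO's data and needs no run of the market model.

**Remark 2.** Suppose that limits of at least $T_{\min}$ are also imposed after every outage of at most $m$ lines that leaves the network connected. By superposition, the flow on a surviving line is its original flow plus a linear combination of the original flows on the lost lines. Each coefficient is the flow caused by a unit transfer in the damaged network, so it lies in $[-1,1]$. All the vectors $b_j$ then lie in $(m+1)Z$. These security constraints together multiply the bound of Theorem 3 by at most $(m+1)^{2/3}$.

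## 4. Lower bounds on two families of models

### 4.1. Models that are hard for every choice of prices

As in Klein and Young [12], we count the extreme points needed to express an approximate solution. The argument covers randomized methods, and even methods that know the whole model.

**Theorem 4.** Let $\rho\ge4$, $0<\varepsilon\le1/2$ and $H\ge1$, and put

$$\nu_0=\min\Big\{\Big(\frac{\rho H}{16\varepsilon}\Big)^{2/3},\ \Big(\frac{\rho}{16\varepsilon}\Big)^2\Big\}.$$

There is a model on a path network, with constant $G$, that satisfies Assumptions 1–3 with these values of $\rho$ and $H$ and with $M=\operatorname{gap}(x^0)$, and has the following property. If the subproblem returns extreme points, then any convex combination of $x^0$ and proposals that is an $\varepsilon$-solution uses at least $\nu_0/64$ proposals.

**Proof.** If $\nu_0<1$, any such model with $\operatorname{gap}(x^0)>0$ will do, since at least one proposal is needed. Otherwise, let $\nu$ be the largest power of 4 not exceeding $\nu_0$. Let $U$ be the $\nu\times\nu$ Kronecker power of the $4\times4$ matrix $ee^T-2I$. Its entries are $\pm1$, and

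$$U^TU=\nu I,\qquad Ue=\sqrt\nu\,e.$$

Take $\overline K=\{x\in R^\nu\mid x\ge0,\ e^Tx\le1\}$, $G=-e$ and $x^0=0$. Put $J=\lceil\nu/H\rceil$ and $\eta=\varepsilon\sqrt\nu$. Label the rows of $U$ by distinct pairs $(j,t)$ with $1\le j\le J$ and $1\le t\le H$, and set $(Ux)_{jt}=0$ for unused pairs.

The network is a path with $2J$ lines, the hub at one end, and all limits equal to one. Define flows by

$$f_{2j-1,t}=(1-\varepsilon)e^Tx+\eta(Ux)_{jt},\qquad f_{2j,t}=(1-\varepsilon)e^Tx-\eta(Ux)_{jt}.$$

They are produced by the withdrawals $y_{nt}=f_{nt}-f_{n+1,t}$, where $f_{2J+1,t}=0$. Since $|(Ux)_{jt}|\le1$ on $\overline K$, we may take the capacity $1+\eta$ at the last bus and $2\eta$ at the others. These capacities sum to at most

$$1+4J\eta\le1+8\varepsilon\max\{\nu^{3/2}/H,\ \nu^{1/2}\}\le1+\rho/2\le\rho .$$

We enlarge one of them to obtain equality.

At $x=e/\nu$ all flows lie in $[1-2\varepsilon,1]$, so this point is feasible. Hence $\operatorname{gap}(x)=1-e^Tx$ on $K$, and $M=1$.

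An $\varepsilon$-solution has $e^Tx\ge1-\varepsilon$. The limits on lines $2j-1$ and $2j$ then give

$$\eta\,|(Ux)_{jt}|\le1-(1-\varepsilon)^2\le2\varepsilon .$$

It follows that $\nu\|x\|^2=\|Ux\|^2\le4$. By the Cauchy–Schwarz inequality, the number of nonzero components of $x$ is at least

$$\frac{(e^Tx)^2}{\|x\|^2}\ge\frac{\nu}{16}\ge\frac{\nu_0}{64}.$$

Each extreme point of $\overline K$ has at most one nonzero component. □

If $H\le(\rho/\varepsilon)^2$, then $\nu_0\ge(\rho H/\varepsilon)^{2/3}/256$. In this range, Theorems 3 and 4 agree up to an absolute constant.

**Remark 3.** Theorem 3 fails if $\Pi$ is only required to have entries in $[-1,1]$. Take any power $\nu$ of 4, and keep $\overline K$, $G$, $\varepsilon$ and the unit limits as above. Let $H=1$, replace $\Pi$ by $[e,\ U]$, and put $y(x)=((1-\varepsilon)e^Tx,\ \varepsilon U^Tx)$. We may take $\rho=1+\nu\varepsilon$, and the $j$th "flow" is $(1-\varepsilon)e^Tx+\varepsilon\nu x_j$. The point $e/\nu$ is again feasible, and every $\varepsilon$-solution has $x_j\le2/\nu$ for all $j$. At least $\nu/4=(\rho-1)/(4\varepsilon)$ extreme-point proposals are therefore needed.

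### 4.2. A market model that is hard for the usual master prices

The next model is a perfectly competitive TOU model with one hour. It shows that the multipliers of the usual master problem do not attain the bound of Theorem 3.

The network is a path with buses $0,\dots,N$ and hub $0$. Line $l$ joins buses $l-1$ and $l$ and has limit $T_l=(1+l/N)/8$. Bus $n$ has a generator with output $z_n$, capacity one and unit cost $c_n=n/(4N)$. The only demand $d$ is at bus $N$, with inverse demand $p(d)=1-d$. Thus

$$\overline K=\{(d,z)\mid z\ge0,\ e^Tz=d\le1\},\qquad G(d,z)=(-p(d),\,c).$$

Assumptions 1–3 hold with $\kappa_n=1$, $\rho\le8N$, $x^0=0$ and $M=1/4$. There is only one commodity, so the symmetrized and diagonalized master problems of [4] coincide with the exact one.

**Theorem 5.** Start the modified DW algorithm of [4] on this model with zero fees and with $x^0$ as an initial column, so that no artificial variables are needed. For $\varepsilon<1/4$, none of its first $N$ master solutions is an $\varepsilon$-solution. The central price algorithm needs at most $160(N/\varepsilon)^{2/3}$ proposals.

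**Proof.** Let $s^n$ be the point with $d=z_n=1-c_n$ and no other generation. We show by induction that the proposals are $s^0,s^1,\dots$ in this order. At zero fees, the subproblem has the unique solution $s^0$.

Suppose that the proposals so far are $s^0,\dots,s^j$, with $j<N$. In the master problem, line $j+1$ forces $d\le T_{j+1}\le1/4$. The proposals therefore have total weight at most $1/3$, and $x^0$ has positive weight.

The master problem maximizes $d-d^2/2-c^Tz$. In terms of the flows $f_l=\sum_{n<l}z_n$, with $d=f_{j+1}$, this objective is

$$d-\frac{d^2}{2}-c_jd+\frac1{4N}\sum_{l\le j}f_l .$$

It is strictly increasing in each of $f_1,\dots,f_{j+1}$ on the feasible set, so these flows equal their limits. Because the limits are strictly increasing, all proposals have positive weight and the lines beyond $j+1$ are slack.

By complementary slackness, cost plus wheeling fee to bus $N$ equals $p(T_{j+1})\ge3/4$ for each generator $n\le j$. For $n>j$ it equals $c_n\le1/4$. The unique cheapest source is generator $j+1$, so the next proposal is $s^{j+1}$.

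Each of the first $N$ master solutions $\hat x$ thus has $\hat d\le1/4$. Increasing both $d$ and $z_N$ by $1/4$ gives a point $x\in K$ with

$$G(x)^T(\hat x-x)=\tfrac14\big(p(\hat d+\tfrac14)-c_N\big)\ge\tfrac1{16}=M/4 .$$

Hence $\hat x$ is not an $\varepsilon$-solution. The last statement follows from Theorem 3. □

## 5. Conclusions and future research

For monotone models with DC line limits, known bus capacities and an idle point, $O((\rho H/\varepsilon)^{2/3})$ proposals suffice on every network. This order is exact in the range given after Theorem 4. In that range, meshed networks are no harder than paths in the worst case, up to a constant factor. The algorithm does not require integrability, and its master problem never evaluates the market model.

The results concern the number of runs of the market model. Central prices cost much more to compute than the multipliers of a master problem, our constants are not optimized, and we have made no numerical tests. On small networks at high accuracy, the classical cutting plane bounds remain better.

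Two questions are left for future research. The first is whether a cheaper center, such as a regularized analytic center, attains the same order. The second concerns the subproblem: the models of Theorem 4 couple all buses and hours, and fewer proposals may suffice when the generators have only individual capacity limits.

## Appendix A

This appendix states the published results used in Section 3. We write $V_j$ for the $j$th intrinsic volume of a compact convex set. It is monotone under inclusion, homogeneous of degree $j$, and unchanged by isometric embedding.

**Theorem A1** (Hadwiger [10]). For a nonempty compact convex set $P\subset R^n$, $W(P)=\sum_{j=0}^n(2\pi)^{-j/2}V_j(P)$.

**Theorem A2** (Gao and Vitale [9]). The closed convex hull in $L^2[0,1]$ of the indicators of $[0,t]$, $0\le t\le1$, has intrinsic volumes

$$V_j=\frac{\pi^{j/2}}{j!\,\Gamma(j/2+1)}.$$

In particular, these numbers bound the intrinsic volumes of its finite-dimensional compact convex subsets.

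**Theorem A3** (Rogers and Shephard [20]). Let $\{\xi_i\}$ be a bounded family of points of $R^n$, let $\{w_i\}$ be a bounded family of real numbers with the same, possibly infinite, index set, and let $q\in R^n$. The volume of $\operatorname{conv}\{\xi_i+\tau w_iq\}$ is a convex function of $\tau$.

**Theorem A4** (Grünbaum's inequality for log-concave densities; see [14]). Under a log-concave probability density on $R^n$, every closed halfspace that contains the centroid has probability at least $\exp(-1)$. Hence each side of a hyperplane through the centroid has probability less than $0.633$.

**Theorem A5** (Šidák [21]). If $\xi$ is a standard normal vector, then for any vectors $g^1,\dots,g^k$ and any $s>0$,

$$\Pr\big(|(g^i)^T\xi|\le s\ \ \forall i\big)\ge\prod_{i=1}^k\Pr\big(|(g^i)^T\xi|\le s\big).$$

## Appendix B

We relate the TOU model of [4] to Section 3.1, using the indices of that paper. After prices are eliminated through the inverse demand functions, $x$ consists of the sales $d_{fnj}$ and the outputs $z_{fnijh}$. The market clearing conditions define the linear mapping

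$$y_{njh}(x)=\delta_{njh}\sum_fd_{fnj}-\sum_{f,i}z_{fnijh},$$

and each pair $(j,h)$ is one of our $H$ hours.

The set $\overline K$ is the subproblem feasible set of the modified DW algorithm, with nonnegative sales and the variable bounds imposed in [4]. It includes the extra constraints that balance total generation and total demand in every hour, so only the line limits remain for the master problem.

Assumption 5 of [4] implies that $G$ is monotone. The generating capacities and the bounds on sales provide the $\kappa_n$, and the idle point has zero sales and zero output. Under perfect competition, $\operatorname{gap}(x^0)$ is the largest value of total revenue less generating cost over $K$. With nonnegative costs, any positive upper bound on total revenue can therefore serve as $M$.
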